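# A Birkhoff–von Neumann theorem with short cycles for the Cardinality Constrained Multi-cycle Problem (CCMcP)

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Cardinality Constrained Multi-cycle Problem (CCMcP), a basic model of kidney exchange, asks for a maximum weight family of vertex-disjoint directed cycles with at most $K$ vertices each. Without the limit $K$ it is the Assignment Problem. The assignment polytope consists of the $n\times n$ doubly stochastic matrices, with the diagonal recording unused vertices. Polyhedral work on the CCMcP has looked for inequalities that cut this polytope. We ask which points no valid inequality can cut off.

We prove that every doubly stochastic matrix whose entries, diagonal included, are at most $1/d$ is a convex combination of permutation matrices in which every cycle has length
$$O\!\left(\frac nd\,\log\Big(2\min\Big\{d,\frac nd\Big\}\Big)\right).$$
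For $d<n$ the bound cannot be lowered below $n/d$. So, once $K$ exceeds an absolute constant, we determine within a factor $O(\log K)$ the largest box $[0,1/d]^{n\times n}$ in which the CCMcP polytope and the assignment polytope coincide.

It follows that every $d$-regular digraph can be partitioned into cycles of the above length. This is a spanning form, up to the logarithmic factor, of the regular case of the Caccetta–Häggkvist conjecture. We also give a version with chains, for fractional exchanges that serve every patient. The proofs are existential and the constants are large.

**Keywords:** Polyhedral combinatorics, kidney exchange, doubly stochastic matrices, permanents, cycle factors

## 1 INTRODUCTION

Mak-Hau (2015) began the polyhedral study of the CCMcP with the aim of strengthening its assignment relaxation by valid cuts. That paper shows that for $K\ge3$ the CCMcP polytope has dimension $(n-1)^2$, which is also the dimension of the assignment polytope. We show that the two polytopes have exactly the same points among the matrices with all entries at most $c_0K/(n\log K)$, for an absolute constant $c_0>0$. No valid inequality can therefore cut off such a point, whereas some points with entries of order $K/n$ can be cut off. Section 2 gives the background, Section 3 states and proves the main results, and Section 4 treats chains.

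## 2 THE CARDINALITY CONSTRAINED MULTI-CYCLE PROBLEM

### 2.1 Related problems

A *cycle factor* of a digraph is a family of disjoint directed cycles covering all vertices. A digraph is *$d$-regular* if all in-degrees and out-degrees equal $d$. We allow loops but no parallel arcs. By Birkhoff (1946), every doubly stochastic matrix is a convex combination of permutation matrices, so every regular digraph has a cycle factor. This gives no control over the cycle lengths.

Caccetta and Häggkvist (1978) conjectured that minimum out-degree $d$ forces one cycle of length at most $\lceil n/d\rceil$, and Chvátal and Szemerédi (1983) proved this within a factor of two. Alon et al. (1996) found $\Omega(d^2)$ arc-disjoint cycles in every $d$-regular digraph. Spanning or almost spanning families with prescribed cycle lengths are known when the degrees are about $n/2$ or more (Keevash and Sudakov (2009), Molla and Treglown (2026)). For general regular digraphs, Lo et al. (2023) and Christoph et al. (2025) study the opposite goal of a factor with few cycles. We know of no earlier result giving a factor with only short cycles in an arbitrary regular digraph.

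### 2.2 A brief review of the literature

The arc formulation of the CCMcP appears in Roth et al. (2007), and Abraham et al. (2007) proved that the problem is NP-hard for each fixed $K\ge3$. Valid inequalities and facets are given by Mak-Hau (2015, 2018) and Lam and Mak-Hau (2020). Roth et al. (2007) also showed that short cycles suffice in large pools where compatibility is determined by a few types. Our results need no such structure and hold for arbitrary arc weights.

Several of our tools come from earlier work. Friedland (1989) compared the permanent with the determinant to find an even cycle in a regular digraph; see also Sivashankar (2026) on zero-sum cycles. Christoph et al. (2025) counted cycles within the entropy proof, due to Radhakrishnan (1997), of the inequality of Brègman (1973). Our Lemma 2 is a variant of their argument. Splitting a dense regular graph into expanding parts and balancing them by paths goes back to Kühn et al. (2015), and was developed for digraphs by Lo et al. (2023). The rounding in Lemma 7 follows Gandhi et al. (2006). Our main new step is to truncate the determinant in the master theorem of MacMahon (1915). This removes all long cycles while barely changing the permanent.

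### 2.3 The assignment relaxation

Let $V=\{1,\dots,n\}$, and let $x_{ij}$ be the variable of arc $(i,j)$ in the complete digraph. Write $\mathcal P_{n,K}$ for the convex hull of the feasible solutions of the CCMcP. Drop the integrality and cardinality constraints from the arc formulation, and call the slack in the degree constraint of vertex $i$ by the name $x_{ii}$. This gives the following model.

**Model 1** (The assignment relaxation).
$$\max\sum_{i\ne j}w_{ij}x_{ij}\qquad\text{s.t.}\qquad\sum_{j\in V}x_{ij}=\sum_{j\in V}x_{ji}=1\quad\forall i\in V,\qquad x\ge0 .$$

Its feasible region is the set $\Omega_n$ of doubly stochastic matrices. We identify permutations with their matrices, and call a permutation *short* if all its cycles have at most $K$ vertices. Then $\mathcal P_{n,K}$ is the convex hull of the short permutations.

## 3 A POLYHEDRAL STUDY OF THE CCMcP

Logarithms are natural, and all implied constants are absolute. For $A\in\Omega_n$ put
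$$\rho(A)=\sum_i\max_j a_{ij}\in[1,n],\qquad s(A)=\rho(A)\log\frac{en}{\rho(A)} .$$
The quantity $s(A)$ increases with $\rho(A)$, and it is at least $\max\{\rho(A),\log(en)\}$.

**Theorem 1.** *There is an absolute constant $C_1$ such that every $A\in\Omega_n$ lies in $\mathcal P_{n,K}$ whenever $K\ge C_1s(A)$.*

**Theorem 2.** *There is an absolute constant $C_2$ such that, for all integers $1\le d\le n$ and*
$$K\ \ge\ C_2\,\frac nd\,\log\Big(2\min\Big\{d,\frac nd\Big\}\Big),\tag{1}$$
*we have $\mathcal P_{n,K}\cap[0,1/d]^{n\times n}=\Omega_n\cap[0,1/d]^{n\times n}$.*

In particular, a bounded $K$ suffices when $n/d$ is bounded.

**Proposition 1** (Lower bound). *If $d<n$ and $K<n/d$, the equality in Theorem 2 fails.*

**Proof.** Put weight $1/d$ on the arcs from $i$ to $i+1,\dots,i+d$ modulo $n$. Every cycle in the support has at least $n/d$ arcs. ∎

**Corollary 1.** *Suppose that (1) holds.*

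1. *The optimum of the CCMcP is at least the optimum of Model 1 with the added bounds $x_{ij}\le1/d$ for all $i,j$, including $i=j$. In particular, the assignment bound is exact if Model 1 has an optimal solution within these bounds.*
2. *Every $d$-regular digraph on $n$ vertices has a random cycle factor that contains each arc with probability exactly $1/d$ and never has a cycle longer than $K$.*
3. *Every $2d$-regular simple graph on $n$ vertices has a 2-factor with no cycle longer than $K$.*

**Proof.** Part 1 is immediate. For part 2, apply Theorem 2 to the adjacency matrix divided by $d$. For part 3, apply part 2 to an Eulerian orientation. ∎

### 3.1 Truncated determinants and the proof of Theorem 1

For a square matrix $Z$ and a permutation $\sigma$, let $z_\sigma=\prod_iz_{i\sigma(i)}$. Let $Z[T]$ be the principal submatrix on $T$, and put
$$\operatorname{per}_\alpha Z=\sum_\sigma\alpha^{\operatorname{cyc}(\sigma)}z_\sigma ,$$
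where $\operatorname{cyc}(\sigma)$ counts cycles, loops included. Thus $\operatorname{per}_1$ is the permanent. Empty matrices have determinant and permanents equal to $1$. For a weight matrix $c$, write $c\cdot A=\sum c_{ij}a_{ij}$ and $c(\sigma)=\sum_ic_{i\sigma(i)}$.

We use two classical facts:

- every $W\in\Omega_n$ has $\operatorname{per}W\ge n!/n^n\ge e^{-n}$ (Egorychev (1981), Falikman (1981));
- every positive square matrix becomes doubly stochastic after a suitable positive scaling of its rows and columns (Sinkhorn (1964)).

For a complex $n\times n$ matrix $Z$, define
$$R(Z)=\sum_{k\ge1}\ \sum_{T_1,\dots,T_k}\operatorname{per}_{k+1}Z\big[V\setminus(T_1\cup\dots\cup T_k)\big]\prod_{j=1}^k(-1)^{|T_j|}\det Z[T_j].$$
The inner sum runs over sequences of pairwise disjoint sets, each with more than $K$ elements.

**Lemma 1.** *There are integers $f(\sigma)$, independent of $Z$, such that*
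$$\operatorname{per}Z+R(Z)=\sum_{\sigma\ \mathrm{short}}f(\sigma)z_\sigma .\tag{2}$$

**Proof.** Work in $\mathbb C[t_1,\dots,t_n]/(t_1^2,\dots,t_n^2)$ and write $t^T=\prod_{i\in T}t_i$. Put
$$\Phi=\sum_{T\subseteq V}(-1)^{|T|}\det Z[T]\,t^T=\prod_C\big(1-z_Ct^{V(C)}\big).$$
Here $C$ runs over all directed cycles, and $z_C$ is the product of the entries along $C$. Since $(t^{V(C)})^2=0$, every positive integer $\alpha$ satisfies
$$\Phi^{-\alpha}=\prod_C\big(1+\alpha z_Ct^{V(C)}\big)=\sum_{S\subseteq V}\operatorname{per}_\alpha Z[S]\,t^S .$$

Write $\Phi=\Phi_0+\Phi_1$, where $\Phi_0$ contains the terms with $|T|\le K$. We expand $\Phi_0^{-1}$ as a finite sum in two ways:
$$\sum_{k\ge0}\Phi_1^k\,\Phi^{-(k+1)}=\Phi_0^{-1}=\sum_{j\ge0}(1-\Phi_0)^j .$$
On the left, the coefficient of $t^V$ is $\operatorname{per}Z+R(Z)$. On the right, it is an integer combination of products $\prod_i\det Z[T_i]$ over partitions of $V$ into sets of size at most $K$. Only short permutations occur in such products. ∎

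The next two lemmas bound the two kinds of factor in $R(Z)$. We write $y_+=\max\{y,0\}$.

**Lemma 2.** *Let $W$ be a nonnegative $N\times N$ matrix with row sums at most $1$. Let $\beta_1,\dots,\beta_N\in(0,1]$ and $\xi=\sum_{i,j}(w_{ij}-\beta_i)_+$. For every positive integer $\alpha$,*
$$\operatorname{per}_\alpha W\le\exp\Big(-N+2\alpha\sum_i\beta_i\log\frac e{\beta_i}+e\alpha\xi\Big).$$

**Proof.** *Zero-one matrices.* Let $g(d)=\big(\alpha(\alpha+1)\cdots(\alpha+d-1)\big)^{1/d}$, which increases with $d$. We first show that a zero-one matrix $Y$ with row sums $d_i\ge1$ satisfies $\operatorname{per}_\alpha Y\le\prod_ig(d_i)$.

We may assume $\operatorname{per}_\alpha Y>0$. Draw $\sigma$ with probability proportional to $\alpha^{\operatorname{cyc}(\sigma)}y_\sigma$. With $H$ denoting entropy,
$$\log\operatorname{per}_\alpha Y=H(\sigma)+\mathbb E\operatorname{cyc}(\sigma)\log\alpha .$$
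Reveal the values $\sigma(i)$ in an independent uniformly random order. When row $i$ is reached, let $N_i$ be the number of unused columns in its support. At most one of them closes a cycle. By Jensen's inequality, the conditional entropy of $\sigma(i)$, plus $\log\alpha$ times the conditional probability of closing a cycle, is at most $\log(N_i+\alpha-1)$. For fixed $\sigma$, the number $N_i$ is uniform on $\{1,\dots,d_i\}$. Each cycle is closed exactly once, so summing over $i$ proves the claim.

*The case $\xi=0$.* Let $d_i=\lfloor1/\beta_i\rfloor$. Row $i$ of $W$ is a convex combination of vectors with at most $d_i$ nonzero entries, all equal to $1/d_i$. Since $\operatorname{per}_\alpha$ is linear in each row, $\operatorname{per}_\alpha W\le\prod_ig(d_i)/d_i$. Moreover,
$$g(d)^d=d!\binom{d+\alpha-1}{\alpha-1}\le ed\,(d/e)^d(d+1)^{\alpha-1}\le(d/e)^d(ed)^\alpha .$$
The bound follows from $1/(2\beta_i)\le d_i\le1/\beta_i$.

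*The general case.* Write $W=W'+W''$ with $w'_{ij}=\min\{w_{ij},\beta_i\}$. Expand $\operatorname{per}_\alpha W$ according to the set $M$ of arcs taken from $W''$. Delete the cycles of $M$, which number at most $|M|$, and contract its paths. The remaining sum is $\operatorname{per}_\alpha$ of a submatrix of $W'$ of order $N-|M|$, with its columns rearranged. Hence the previous bound grows by a factor of at most
$$\sum_M\prod_{(i,j)\in M}e\alpha w''_{ij}\le\exp(e\alpha\xi).\qquad∎$$

**Lemma 3.** *If $W\in\Omega_n$ and $|z_{ij}|\le w_{ij}$ for all $i,j$, then*
$$\sum_{T\subseteq V}e^{2|T|}\,|\det Z[T]|\le e^{220\rho(W)} .$$

**Proof.** Let $\mu_i=\max_jw_{ij}$. Hadamard's inequality and the arithmetic-geometric mean inequality give
$$e^{2|T|}|\det Z[T]|\le\prod_{i\in T}e^2\Big(\mu_i\sum_{j\in T}w_{ij}\Big)^{1/2}\le\prod_{i\in T}\Big(2e^4\mu_i+\frac18\sum_{j\in T}w_{ij}\Big).$$
Expand the last product and sum over $T$. We obtain the total weight of all configurations in which each $i\in T$ either is marked, with weight $2e^4\mu_i$, or points to some $j\in T$, with weight $w_{ij}/8$. This total is at most the exponential of the total weight of the connected configurations.

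A connected configuration on $k$ vertices consists of a tree directed towards a root $u$, where $u$ either is marked or points to one of the $k$ vertices. There are at most $4^{k-1}$ unlabelled rooted trees on $k$ vertices. Fix one, and fix $u$. The sum of $\prod w_{ij}$ over all labellings of the other vertices is at most $1$: remove leaves one at a time and use the column sums. The connected configurations therefore have total weight at most
$$\sum_u\mu_u\sum_{k\ge1}\Big(2e^4+\frac k8\Big)2^{1-k}=\Big(4e^4+\frac12\Big)\rho(W)\le220\rho(W).\qquad∎$$

These bounds make $R(A)$ smaller than $\operatorname{per}A$, which already puts one short permutation in the support of $A$. For an exact decomposition we must also control an arbitrary linear objective.

**Lemma 4.** *Let $A\in\Omega_n$ be positive, let $K\ge5000\,s(A)$, and suppose that $c(\sigma)$ is not the same for all $\sigma$. Then there is $W\in\Omega_n$ such that:*

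1. *if $\sigma$ is drawn with probability $w_\sigma/\operatorname{per}W$, then $\mathbb E\,c(\sigma)=c\cdot A$;*
2. *$|R(Z)|\le e^{-n-K/2}$ whenever $|z_{ij}|\le w_{ij}$ for all $i,j$.*

**Proof.** Write $s=s(A)$ and $b_i=\max_ja_{ij}$. Concavity gives $\sum_ib_i\log(e/b_i)\le s$.

Since $A$ is positive, $c\cdot A$ lies strictly between the extreme values of $c(\sigma)$. So the function
$$\varphi(\lambda)=\log\sum_\sigma a_\sigma e^{\lambda(c(\sigma)-c\cdot A)}$$
attains its minimum at some real $\lambda$. Choose $u_i,v_j$ so that $w_{ij}=a_{ij}e^{\lambda c_{ij}+u_i+v_j}$ is doubly stochastic. Part 1 is the equation $\varphi'(\lambda)=0$.

Next we show that $W$ is close to $A$. Direct substitution, the lower bound on $\operatorname{per}W$, and Lemma 2 applied to $A$ give
$$\sum_{i,j}\Big(a_{ij}\log\frac{a_{ij}}{w_{ij}}-a_{ij}+w_{ij}\Big)=\varphi(\lambda)-\log\operatorname{per}W\le\log\operatorname{per}A+n\le2s .$$
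Each summand is nonnegative, and it is at least $0.4\,w_{ij}$ when $w_{ij}\ge4a_{ij}$. Therefore
$$\sum_{i,j}(w_{ij}-4a_{ij})_+\le5s,\qquad\rho(W)\le4\rho(A)+5s\le9s .$$

Apply Lemma 2 to $W[S]$ with $\beta_i=\min\{1,4b_i\}$, and apply Lemma 3 to $W$. We get
$$|\operatorname{per}_\alpha Z[S]|\le e^{-|S|+22\alpha s},\qquad\sum_{|T|>K}e^{|T|}|\det Z[T]|\le e^{1980s-K}.$$
Consequently
$$|R(Z)|\le e^{-n}\sum_{k\ge1}e^{22(k+1)s}e^{k(1980s-K)}\le e^{-n}\sum_{k\ge1}e^{k(2024s-K)}\le e^{-n-K/2}.\qquad∎$$

**Proof of Theorem 1.** Suppose that $A\notin\mathcal P_{n,K}$. By Cramer's rule, a zero-one polytope in $\mathbb R^{n\times n}$ is described by inequalities with integer coefficients of size $2^{O(n^3)}$. So there are integral $c$ and $b$ of this size such that $c\cdot A>b$, while $c(\sigma)\le b$ for every short $\sigma$.

Let $\pi$ maximise $c$ over all permutations, and put $b^*=c(\pi)>b$. Since the identity is short, $c(\sigma)$ is not constant. The matrix $A'=(1-1/n)A+\pi/n$ satisfies
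$$c\cdot A'>b+\frac{b^*-b}n,\qquad\rho(A')\le2\rho(A).$$
Mixing in a small amount of the uniform matrix makes $A'$ positive and preserves both inequalities. Then $s(A')\le2s(A)$, so for $C_1\ge10^4$ Lemma 4 applies to $A'$ and gives a matrix $W$. By part 1 of that lemma, the event $c(\sigma)>b$ has probability at least $1/n$. Hence
$$\sum_{\sigma:\,c(\sigma)>b}w_\sigma\ge\frac{e^{-n}}n.\tag{3}$$

For $\theta\in[0,1]$ put
$$z_{ij}(\theta)=w_{ij}e^{2\pi\mathrm i\theta c_{ij}},\qquad F(\theta)=\sum_{h=b+1}^{b^*}e^{-2\pi\mathrm ih\theta}.$$
The integral $\int_0^1F(\theta)z_\sigma(\theta)\,d\theta$ equals $w_\sigma$ if $c(\sigma)>b$, and $0$ otherwise. Multiply (2) by $F$ and integrate. The right-hand side vanishes, so
$$\sum_{\sigma:\,c(\sigma)>b}w_\sigma=-\int_0^1F(\theta)R(Z(\theta))\,d\theta\le e^{-n-K/2}\int_0^1|F(\theta)|\,d\theta .$$
Since $|F(\theta)|\le\min\{b^*-b,\ 1/|\sin\pi\theta|\}$, the last integral is at most $1+\log(b^*-b)=O(n^3)$. As $K\ge C_1\log(en)$, this contradicts (3) when $C_1$ is large. ∎

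### 3.2 Dense digraphs and the proof of Theorem 2

Theorem 1 always needs $K$ of order at least $\log n$. The following proposition removes this dependence on $n$.

**Proposition 2.** *Let $D$ be a $d$-regular digraph on $n$ vertices, put $q=1000n/d$, and suppose that $n\ge q^{1000}$. Let $c\ge0$ be arc weights with sum $c(D)$. Then $D$ has a cycle factor of weight at least $c(D)/(10d)$ in which every cycle has length $O(q\log q)$.*

Duality turns this constant-factor guarantee into an exact one.

**Proof of Theorem 2.** Let $A\in\Omega_n$ have entries at most $1/d$. Theorem 1 gives cycles of length $O((n/d)\log(2d))$, so it remains to obtain $O((n/d)\log(2n/d))$. Put $d'=\lfloor d/10\rfloor$. If $d<10$ or $n<(1000n/d')^{1000}$, then $\log(2d)=O(\log(2n/d))$ and we are done.

Otherwise, take any real matrix $c$ and maximise it over $\Omega_n\cap[0,1/d']^{n\times n}$. By total unimodularity, an optimal vertex is $1/d'$ times the adjacency matrix of a $d'$-regular digraph $D$. Complementary slackness gives reduced weights $\bar c_{ij}=c_{ij}-u_i-v_j$ that are nonnegative on $D$ and nonpositive elsewhere. Proposition 2 gives a factor $\sigma$ with cycles of the required length and
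$$\bar c(\sigma)\ge\frac{\bar c(D)}{10d'}\ge\frac{\bar c(D)}d\ge\bar c\cdot A .$$
The functional $c-\bar c$ is constant on $\Omega_n$, so $c(\sigma)\ge c\cdot A$. Thus no hyperplane separates $A$ from $\mathcal P_{n,K}$. ∎

To prove Proposition 2, we first fix some arcs that carry enough weight and leave a well connected remainder. We then eliminate long cycles one at a time, by applying Theorem 1 to a small sample of the remainder. Put
$$\eta=q^{-7},\qquad\gamma=q^{-17},\qquad\Lambda=q^{35},\qquad\delta=q^{-71}.$$

Give each vertex of $D$ a *row* and a *column*, and call these its *lines*. Let $B$ be the $d$-regular bipartite graph on the $2n$ lines, in which arc $(i,j)$ joins row $i$ to column $j$. Each edge $e$ has *mass* $a_e=1/d$, so that $c\cdot a=c(D)/d$.

**Lemma 5.** *There are a set $V_0$ of at most $\eta d$ exceptional vertices and a partition of the lines of the other vertices into $m\le q/250$ clusters, such that for each cluster $G$:*

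1. *every line of $G$ has at least $(1-2\eta)d$ neighbours in $G$;*
2. *every $U\subseteq G$ sends at least $\gamma d\min\{|U|,|G\setminus U|\}$ edges to $G\setminus U$.*

**Proof.** Start with one cluster and $V_0=\emptyset$. While some cut violates part 2, split its cluster along it. Add to $V_0$ each vertex with a line that meets at least $\eta d/q$ edges of this cut, and delete the lines of these vertices from the clusters.

Each cut has fewer than $\gamma dn$ edges. So during the first $q$ steps, $|V_0|\le2\gamma nq^2/\eta\le\eta d$. A surviving line loses at most $\eta d$ neighbours to cuts and at most $\eta d$ to deletions, which gives part 1.

Each side of a violating cut contains a line with fewer than $\gamma d$ crossing edges. Each side therefore has at least $(1-2\eta-\gamma)d$ lines. At most $2\eta d$ lines are deleted in all, so every cluster keeps at least $d/2$ lines. Hence there are never more than $4n/d=q/250$ clusters, and the process stops before step $q$. ∎

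Fix a cluster $G$. For $\ell\in G$, let $p_\ell$ be the mass of the edges at $\ell$ inside $G$, and put $\omega=\sum_{\ell\in G}p_\ell$. For $u,v\in G$, let $k(u,v)=1/(dp_up_v)$ if $uv$ is an edge, and $k(u,v)=0$ otherwise. Then $k\le2/d$ and $\sum_vk(u,v)p_v=1$, which imply $1/\omega\le2/d$.

Write $k(u,v)=\sum_i\lambda_i\psi_i(u)\psi_i(v)$, where the $\psi_i$ are orthonormal with respect to $p$, with $\lambda_1=1$ and $\psi_1=\omega^{-1/2}$. The random walk on $G$ has conductance at least $\gamma$. Cheeger's inequality (Sinclair and Jerrum (1989)) therefore gives $\lambda_i\le1-\gamma^2/2$ for $i\ge2$. Define
$$g(u,v)=\sum_{i\ge2}\frac{\lambda_i}{1-\lambda_i}\psi_i(u)\psi_i(v).$$
Then
$$\sum_{\ell\in G}g(u,\ell)\,p_\ell\,k(\ell,v)=\sum_{i\ge2}\frac{\lambda_i^2}{1-\lambda_i}\psi_i(u)\psi_i(v)=g(u,v)-k(u,v)+\frac1\omega.\tag{4}$$
We have $\sum_i\lambda_i^2\psi_i(u)^2=\sum_vk(u,v)^2p_v\le2/d$. By Cauchy–Schwarz, the middle sum in (4) has absolute value at most $4/(\gamma^2d)$. So both $k$ and $|g|$ are at most $6/(\gamma^2d)\le\Lambda/n$.

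**Definition 1.** For $u,v$ in a cluster $G$, the *test functions* of $(u,v)$ are
$$\mathbf 1_G,\qquad(n/\Lambda)\,k(u,\cdot),\qquad(n/\Lambda)^2\,g(u,\cdot)\,k(\cdot,v),$$
extended by zero outside $G$. They take values in $[-1,1]$. Let $U$ be a set of non-exceptional lines. We call $U$ *balanced* if it has equally many rows and columns in each cluster. For $t>0$, we call $U$ *$(t,\varepsilon)$-typical* if
$$\Big|\sum_{\ell\in U}f(\ell)-t\sum_\ell p_\ell f(\ell)\Big|\le\varepsilon tn$$
for every test function $f$ of every pair $u,v\in U$ in a common cluster.

**Lemma 6.** *If $U$ is balanced and $(t,\delta)$-typical, then $|U|\le3tn$, and there is a doubly stochastic matrix on the rows and columns of $U$ that is supported on edges inside clusters and has entries at most $3/(td)$.*

**Proof.** The test functions $\mathbf 1_G$ give the bound on $|U|$. We build the matrix separately for each cluster $G$ that meets $U$.

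On $U\cap G$, form the matrices $k'=k/t$ and $g'=g/t$, and the matrix $J$ with all entries $1/(t\omega)$. Let $r=k'\mathbf 1$ and $\mathcal L=\operatorname{diag}(r)-k'$. We use the maximum norm and its operator norm. Typicality and (4) give
$$\|r-\mathbf 1\|\le\delta\Lambda,\qquad\|g'\|\le3\Lambda,\qquad\|g'k'-(g'-k'+J)\|\le3\delta\Lambda^2 .$$
Therefore
$$\|(I+g')\mathcal L-(I-J)\|\le7\delta\Lambda^2=7/q .$$
Call a vector $\phi$ centred if $\max\phi=-\min\phi$. Since $J\phi$ is constant, a centred $\phi$ satisfies $\|(I-J)\phi\|\ge\|\phi\|$, and so
$$\|\phi\|\le5\Lambda\|\mathcal L\phi\|.\tag{5}$$
The matrix $\mathcal L$ is symmetric and $\mathcal L\mathbf 1=0$. By (5) its kernel contains only constants, so its range consists of all vectors with sum zero.

Let $h_u=1-r_u$ for rows $u$, and $h_v=r_v-1$ for columns $v$. As $U$ is balanced, $h$ has sum zero. Choose a centred $\phi$ with $\mathcal L\phi=h$. By (5), $\|\phi\|\le5/q$. For a row $u$ and a column $v$, put
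$$y_{uv}=k'(u,v)(1+\phi_u-\phi_v)\in[0,3/(td)].$$
The row sums are $r_u+h_u=1$ and the column sums are $r_v-h_v=1$. ∎

**Lemma 7.** *There is a matching $M$ in $B$ such that:*

1. *$c(M)\ge c\cdot a/10$;*
2. *$M$ covers all exceptional lines, and the set of uncovered lines is balanced and $(7/8,\delta/2)$-typical;*
3. *after at most $m+2$ arcs are deleted from the digraph $(V,M)$, each component has at most four vertices.*

**Proof.** We construct a fractional matching $x$ and then round it.

*Types of edge.* An edge is *inner* if it lies inside a cluster. The edges between one exceptional line and one cluster form a *bundle* if their total mass is at least $\eta$. All other edges are *weak*. By Lemma 5, the weak edges at any line have mass at most $(m+1)\eta\le q^{-6}$.

The *home* of a non-exceptional line is its cluster. The home of an exceptional line is the cluster of its heaviest bundle. This *home bundle* has mass at least $1/(2m)\ge2/q$. Group the weak edges into at most $m^2$ classes according to the homes of their row and column. A class is *large* if its mass is at least $q^{-3}$, and *small* otherwise. The small classes have total mass at most $1/(2q)$.

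*Thinning.* Independently declare each vertex a tail or a head, each with probability $1/2$. An inner or weak edge is *kept* if it is a loop or runs from a tail to a head. A bundle edge is kept if its non-exceptional end is the row of a tail or the column of a head. Put $\tilde x_e=a_e/\Pr(e\text{ is kept})$ on kept edges, and $\tilde x_e=0$ on the others. Then $\mathbb E\tilde x=a$ and $\tilde x\le4a$.

Edges with no common vertex of $D$ are kept independently, and $\operatorname{Cov}(\tilde x_e,\tilde x_{e'})\le3a_ea_{e'}$ for all $e,e'$. Thus a class $F$ has $\operatorname{Var}\tilde x(F)\le12q^{-6}a(F)$. By Chebyshev's inequality, with probability at least $0.999$ every large class satisfies
$$|\tilde x(F)-a(F)|\le q^{-2}\sqrt{a(F)}\le\min\{a(F)/2,\sqrt n\}.\tag{6}$$

Each bundle has at least $\eta d\ge n^{0.99}$ edges, and they are kept independently. There are $O(n^2)$ test functions. By Hoeffding's inequality, the following also holds with probability at least $0.999$:

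(∗) Each bundle keeps at least a quarter of its edges. For each test function, its average over the non-exceptional ends of the kept edges is within $n^{-1/4}$ of its average over those of the whole bundle.

*The fractional matching.* Assume (6) and (∗), and define $x$ as follows.

- On inner edges, put $x=\tilde x/8$.
- On each large class $F$, rescale $\tilde x$ to have total $a(F)$.
- On the union of the small classes, choose $x\ge0$ that agrees with $a$ in $m+2$ linear quantities. These are the total mass, the total $c$-weight, and, for each cluster $G$, the mass at rows with home $G$ minus the mass at columns with home $G$. By Carathéodory's theorem, we can do this using at most $m+2$ edges. Call them *special*.
- For each line $\ell$, let $\Delta_\ell$ be the sum of $x_e-a_e$ over the weak edges at $\ell$. Give the home bundle of each exceptional line $\ell$ its original mass minus $\Delta_\ell$, and give every other bundle its original mass. Spread each of these totals equally over the kept edges of the bundle.

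The weak edges at a line now carry at most $8q^{-6}+1/(2q)\le1/q$, so $|\Delta_\ell|\le1/q$. Hence each bundle total lies between $1/2$ and $3/2$ times its original value, and each kept bundle edge has $a_e/2\le x_e\le6a_e$. Every exceptional line carries exactly $1$. Every other line carries at most $1/2+1/q+6\eta<1$; let $z_\ell$ be its slack.

Put $\epsilon_\ell=1$ for rows and $\epsilon_\ell=-1$ for columns. Note that $z_\ell=\sum_{e\ni\ell}(a_e-x_e)$. For each cluster $G$ the contributions of inner edges cancel, and we get
$$\sum_{\ell\in G}\epsilon_\ell z_\ell=-\sum_{\ell:\ \mathrm{home}(\ell)=G}\epsilon_\ell\Delta_\ell=0.\tag{7}$$
The last equality follows from the choice of $x$ on the weak edges.

*Test functions.* Let $f$ be a test function on $G$. Define $f^*=f$ on $G$. At an exceptional line with home $G$, let $f^*$ be minus the average of $f$ over the non-exceptional ends of its home bundle. Elsewhere let $f^*=0$. By (∗), the sum $\sum_\ell f(\ell)z_\ell$ is within $n^{3/4}$ of
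$$\sum_{uv\ \mathrm{inner}}\big(a_{uv}-\tilde x_{uv}/8\big)\big(f(u)+f(v)\big)-\sum_\ell f^*(\ell)\Delta_\ell .$$
By (6), replacing $x$ by $\tilde x$ in the $\Delta_\ell$ changes this by at most $2(m^2\sqrt n+1)\le n^{3/4}$.

The resulting expression is defined for every choice of tails and heads. Its mean is $\frac78\sum_\ell p_\ell f(\ell)$, and changing the choice at one vertex changes it by at most $16$. By McDiarmid's inequality, it deviates from its mean by more than $n^{3/4}$ with probability at most $2e^{-\sqrt n/128}$. So there is an event $\mathcal E$ of probability at least $0.99$ on which (6) and (∗) hold and every test function satisfies
$$\Big|\sum_\ell f(\ell)z_\ell-\frac78\sum_\ell p_\ell f(\ell)\Big|\le3n^{3/4}.\tag{8}$$

On $\mathcal E$ we have $x\ge\tilde x/8$ outside the small classes, and the small classes together keep their $c$-weight. Also $\mathbb E[\tilde x_e\mathbf 1_{\mathcal E}]\ge0.96\,a_e$. We can therefore fix an outcome in $\mathcal E$ with $c\cdot x\ge c\cdot a/9$.

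*Rounding.* Give each row supply $1$ and each column demand $1$, and add one node for each cluster. Send $x_e$ along each edge. Send $z_\ell$ from each non-exceptional row $\ell$ to its cluster node, and from each cluster node to each of its columns $\ell$. By (7), this is a flow.

While the flow is fractional, its fractional arcs contain an undirected cycle. Push flow around this cycle until some arc becomes integral, choosing the direction at random so that the expected change is zero. The process ends with a matching $M$ in the support of $x$, with $\mathbb E\,c(M)=c\cdot x$. This matching covers all exceptional lines and leaves a balanced set of lines uncovered.

Each push changes at most two row slacks of a given cluster. If it changes two, it changes them by opposite amounts. So for $f\ge0$ and real $\lambda$, the product $\prod_\ell\big(1+z_\ell(e^{\lambda f(\ell)}-1)\big)$ over the rows of the cluster is concave along each push, and is a supermartingale. The final sum $\sum f(\ell)z_\ell$ over these rows thus has moment generating function at most that of independent rounding, and Hoeffding's bound applies. The same holds for columns.

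Split each test function by sign and into rows and columns. It follows that, except with probability $O(n^2)e^{-\Omega(\sqrt n)}$, rounding changes no sum in (8) by more than $n^{3/4}$. Since $4n^{3/4}\le7\delta n/16$, part 2 then holds. As $c(M)\le d\,(c\cdot a)$ always, some outcome satisfies both part 1 and part 2.

*Components.* Delete the special arcs from $M$, so that only kept arcs remain. Apart from loops, a vertex with both an entering and a leaving arc must be exceptional. A non-loop arc between exceptional vertices is weak, so it runs from a tail to a head, and two such arcs cannot be consecutive. Every component is therefore a loop or a path with at most two interior vertices. ∎

**Proof of Proposition 2.** Take $M$ from Lemma 7, and let $U$ be the set of uncovered lines. Each path component of $(V,M)$, possibly a single vertex, has one uncovered row and one uncovered column. Let $D'$ be the digraph whose vertices are these paths and whose arcs are the inner edges between lines of $U$.

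By Lemma 6 and Birkhoff's theorem, $D'$ has a cycle factor. Choose one that minimises the greatest cycle length $\kappa$, and then the number of cycles of length $\kappa$. Together with $M$, it gives a cycle factor of $D$ with weight at least $c(D)/(10d)$ and cycles of length at most $4(\kappa+m+2)$. It remains to show that $\kappa=O(q\log q)$, and we may assume $\kappa\ge q$.

Put $N=\kappa^{150}$ and $\tau=\min\{1,N/n\}$. Select one cycle of length $\kappa$, and select each other cycle of the factor independently with probability $\tau$. Let $U'\subseteq U$ consist of the lines of the selected cycles. This set is balanced, because each arc of $D'$ joins a row and a column of the same cluster.

We claim that $U'$ is $(7\tau/8,\delta)$-typical with positive probability. This is clear if $\tau=1$, so let $\tau n=N$. Fix $u,v\in U$ in a common cluster and a test function $f$ of $(u,v)$, and condition on $u,v\in U'$. Then $\sum_{U'}f$ is a sum of independent terms, each of absolute value at most $2\kappa$. Its mean is within $6\kappa$ of $\tau\sum_Uf$, and its variance is at most $4\kappa N$. By Bernstein's inequality, it deviates from its mean by more than $\delta N/4$ with probability at most
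$$2\exp\big(-\delta^2N/(144\kappa)\big)\le2e^{-\kappa^2}.$$
If it does not, the typicality of $U$ gives
$$\Big|\sum_{\ell\in U'}f(\ell)-\frac{7\tau}8\sum_\ell p_\ell f(\ell)\Big|\le\frac{\delta N}4+6\kappa+\frac{7\delta N}{16}\le\frac{7\delta N}8 .$$
The expected number of pairs in $U'$ that violate typicality is thus at most $6e^{-\kappa^2}\,\mathbb E|U'|^2\le120N^2e^{-\kappa^2}<1$. This proves the claim.

For such a selection, Lemma 6 gives a doubly stochastic matrix $Y$ on the selected vertices, supported on arcs of $D'$. Its order is at most $2N$, and $\rho(Y)\le5n/d\le q$. By Theorem 1, the selected vertices have a cycle factor with all lengths at most $\lceil C_1q\log(2eN)\rceil$. If this number were less than $\kappa$, substituting that factor would contradict our choice. Hence $\kappa\le1+C_1q\log(2e\kappa^{150})$, and so $\kappa=O(q\log q)$. ∎

## 4 THE CARDINALITY CONSTRAINED CYCLES AND CHAINS PROBLEM

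In the Cardinality Constrained Cycles and Chains Problem (CCCCP), the $n$ vertices are divided into a set $N\ne\emptyset$ of altruistic donors and a set $P$ of donor-patient pairs. All arcs end in $P$. A solution consists of vertex-disjoint cycles with at most $K$ arcs and chains that start in $N$ and have at most $L$ arcs. Call a nonnegative arc vector $u$ a *full fractional exchange* if each altruistic donor sends one unit, and each pair receives one unit and sends at most one.

**Theorem 3.** *A full fractional exchange $u$ is a convex combination of arc incidence vectors of CCCCP solutions in each of the following cases:*

1. *$\min\{K,L\}\ge C_1\rho\log(en/\rho)$, where $\rho=\min\{n,\ 1+\sum_i\max_ju_{ij}\}$;*
2. *all $u_{ij}\le1/d$ for a positive integer $d\le|N|$, and $\min\{K,L\}$ is at least the right-hand side of (1).*

**Proof.** For $i\in P$, let $b_i=1-\sum_ju_{ij}$, so that $\sum_ib_i=|N|$. Add a dummy arc of value $b_i/|N|$ from each $i\in P$ to each altruistic donor. The resulting matrix $A$ is doubly stochastic and has $\rho(A)\le\rho$. In case 2 its entries are at most $1/d$. Decompose $A$ by Theorem 1 or Theorem 2, with cycle limit $\min\{K,L\}$. Deleting the dummy arcs turns each permutation into a feasible family of cycles and chains. ∎

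## 5 FUTURE RESEARCH DIRECTIONS

A logarithmic factor remains between Theorem 2 and Proposition 1. We conjecture that cycles of length $O(n/d)$ always suffice. It would also be useful to find the decomposition in polynomial time, which the proof of Theorem 1 does not do.

The bound on the entries in Theorem 2 includes the diagonal. The theorem therefore concerns fractional solutions that almost fully use every vertex of the pool, or of a chosen sub-pool. An extension to points with large and unequal diagonal entries would cover a larger part of $\mathcal P_{n,K}$. Finally, our constants are too large to say anything about $K=3$ or $K=4$, the limits most often used in practice.
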